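# How Many Runs Does Fully Unconstrained Online Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without knowing the Lipschitz constant $G$ or the comparator norm $U$, the algorithm of Cutkosky and Mhammedi has regret $\widetilde O(GU\sqrt T+G^2+U^2)$. We determine how much is gained by running $k$ learners and keeping the best in hindsight. Tuning that algorithm divides the penalty $G^2+U^2$ by $T^{(k-1)/2}$, and for each fixed $k$ we prove that no $k$ learners do better, up to logarithms. More generally, to every set of possible values of $(G,U)$ we attach a combinatorial quantity $\tau$. Any $k<\tau$ learners with $k\le\sqrt T/4$ suffer regret $\Omega(GUT/k^2)$, while $O(\tau\log 2\tau)$ learners achieve $\widetilde O(GU\sqrt T)$ with no penalty. This can be exponentially fewer learners than grid search needs.

## 1 Online Learning with Several Runs

The usual response to an unknown problem scale is to try several settings and keep the best run. We study this practice in online convex optimization, allowing the runs to be arbitrary algorithms that share everything they see.

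> **Protocol 1. Online Convex Optimization with a Team of $k$ Learners.**
>
> **Input:** Number of rounds $T\ge2$.
>
> For $t=1,\dots,T$:
> 1. The team outputs $w_t^1,\dots,w_t^k\in\mathbb R^d$.
> 2. Nature picks a convex $\ell_t:\mathbb R^d\to\mathbb R$ and reveals a subgradient at each output.
> 3. Learner $i$ pays $\ell_t(w_t^i)$.
>
> The regret against $w_\star$ is $\min_i\sum_t(\ell_t(w_t^i)-\ell_t(w_\star))$. Let $R_T(G,U)$ be its supremum over $G$-Lipschitz losses and $\|w_\star\|\le U$. The goal is
> $$R_T(G,U)\le\widetilde O(GU\sqrt T).\tag{1}$$

Gradient descent attains (1) when $G$ and $U$ are known [2]. No team beats this rate when $d\ge k+2$: as in [3], nature can make each gradient orthogonal to the $k$ outputs and to the sum of the earlier gradients.

When both quantities are unknown, Cutkosky and Mhammedi [1, Theorem 1] give a single learner, with a parameter $\gamma>0$, such that for all $G,U\ge1$,
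$$R_T(G,U)\le\widetilde O\big(GU\sqrt T+G^2/\gamma+\gamma U^2\big).\tag{2}$$
They also show that one learner must pay a penalty of this kind. Their bound attains (1) when $\gamma$ is within a factor $\sqrt T$ of $G/U$, so trying several values of $\gamma$ helps. Could a few better-designed runs remove the penalty altogether?

**Our new lower bound.** They cannot. Geometrically spaced values of $\gamma$ give
$$R_T(G,U)\le\widetilde O\left(GU\sqrt T+\frac{G^2+U^2}{T^{(k-1)/2}}\right),\tag{3}$$
and we show that the exponent $(k-1)/2$ is optimal among all teams, even those that observe whole loss functions.

**Beyond grid search.** Suppose $(G,U)$ is known to lie in a set $S$. A *grid search* assigns to each pair in $S$ one learner that guarantees (1) there on its own. A general team may let the winner depend on the loss sequence. We find the number of learners a team needs, up to a logarithmic factor in that number, for every $S$. When $G$ ranges over $[1,T^N]$ and $U$ follows a power law, we find it up to constants:

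| Relation | Grid search | Best team |
|---|---|---|
| $U\propto G^{\beta}$, $\beta>0$ | $1$, by [1, Theorem 2] | $1$ |
| $U\propto G^{-\alpha}$, $\alpha>0$, $\alpha\ne1$ | $\Omega(N)$ | $\Theta(\log N)$ |
| $U\propto G^{-1}$ | $\Omega(N)$ | $\Theta(N)$ |

Here $T$ is large and $2\le N\le T^{1/7}$. The hardest case, in which $GU$ is constant, is the uncertainty produced by an unknown change in the units of $w$.

**Comparison with previous bounds.** We know of no earlier lower bound on this penalty for $k\ge2$.

- First, the online lower bounds of [4, 5, 1] draw the learner away from the origin and then reveal one large gradient. We borrow this idea. However, their one-dimensional linear losses cannot defeat two learners, since one of the constant predictions $\pm U$ has nonpositive regret.
- Second, Carmon and Hinder [6, Theorem 3] prove a polynomial price for adapting to both quantities in stochastic optimization; see also [7, 8]. The case $k=1$ of our lower bound is close to theirs. Their construction has two instances, so two runs solve it.
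- Third, recent algorithms for the fully unconstrained setting [9, 10] are single learners, and so fall under the case $k=1$. Methods that merge several learners into one [11, 12] rely on known loss scales or on small regret at the origin. Our results show that a team cannot be merged without loss in this setting.

## 2 Notation

Norms are Euclidean and $(v)_+=\max(v,0)$. The notation $\widetilde O$ hides powers of $\log(GUT)$. Teams are deterministic and may depend on $T$ and $S$. We call $GU$ the *stake* of the pair $(G,U)$. Complete proofs appear in the appendices.

## 3 Overview of Approach

Both of our main bounds concern one structure: a sequence of pairs in which each increase of $G$ exceeds the spread of the stakes that remain.

### 3.1 Tapered Sequences

Call positive pairs $(G_1,U_1),\dots,(G_m,U_m)$ **$\Gamma$-tapered** if
$$\frac{G_{i+1}}{G_i}\ \ge\ \Gamma\cdot\frac{\max_{j>i}G_jU_j}{\min_{j\ge i}G_jU_j}\qquad\text{for all }i<m.\tag{4}$$
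Let $\tau_T(S)$ be the largest length of a $T$-tapered sequence in $S$.

**Theorem 1.** *Let $16k^2\le\Gamma\le T$, and fix a $\Gamma$-tapered sequence. Every team of $k$ learners, in any dimension and even with full access to past losses, satisfies*
$$R_T(G_j,U_j)\ge\frac{\Gamma}{16k^2}\,G_jU_j$$
*for all but at most $k$ indices $j$.*

Section 5 of [1] asks for a lower bound in which $G$ and $U$ are chosen before the algorithm. Theorem 1 has this form. Its $k$ exceptions are unavoidable once $\Gamma>16k^2\sqrt T$, since a team can tune gradient descent to any $k$ pairs.

The upper bound also uses a looser structure. Call a sequence a **ladder** if, for some $Z>0$ and all $j<m$,
$$G_{j+1}\ge TG_j\qquad\text{and}\qquad G_jU_{j+1}\le Z\le G_{j+1}U_j.\tag{5}$$
Let $\kappa_T(S)$ be the largest length of a ladder in $S$.

**Theorem 2.** *Let $S\subseteq[1,\infty)^2$ be nonempty, with $\tau=\tau_T(S)<\infty$. There is a team of $O(\min\{\tau\log2\tau,\ \kappa_T(S)\})$ learners such that*
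$$R_T(G,U)=O\big(GU\sqrt T\log(GUT)\big)\qquad\text{for all }(G,U)\in S.\tag{6}$$
*The constants are universal, and the team uses at most 19 subgradients per round.*

By Theorem 1 with $\Gamma=T$, any team with $k<\tau$ and $16k^2\le T$ has regret at least $GUT/(16k^2)$ somewhere in $S$.

### 3.2 Proof Sketch of Theorem 1

In stage $j$, nature rewards movement toward $U_j$. When a learner that has not yet been caught passes a threshold $\rho_j$, nature reveals a gradient of size $G_{j+1}$. This leaves that learner with a debt of at least $G_{j+1}\rho_j$.

A team has two defenses that a single learner lacks. A caught learner may repay its debt in a later stage, so $\rho_j$ must be large. Another learner may collect rewards below the threshold and withdraw before the large gradient arrives, so $\rho_j$ must be small. Condition (4) leaves room for a threshold that defeats both defenses.

### 3.3 Matching the Lower Bound via Debts and a Banker

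The team of Theorem 2 uses both defenses. Learners take turns running a parameter-free algorithm on a ball, while the others wait at the origin. A learner that earns a fixed target retires as the *banker*. Its earnings exceed anything a comparator with a sufficiently small stake can gain in $T$ rounds, so those stakes need no further attention.

A learner that meets an unexpectedly large gradient is left in debt, but it remains useful for stakes larger than that debt. We always send out the most indebted learner that is still useful, which is the greedy rule of patience sorting [14]. If no learner is available, the history of debts contains a long tapered sequence.

## 4 Consequences

We first settle how far tuning can improve (2).

**Theorem 3.** *Fix $k\ge1$.*

1. *The $k$ copies of the algorithm of [1] with $\gamma_i=T^{i-(k+1)/2}$ satisfy (3) for all $G,U\ge1$.*
2. *Let $1\le P\le\sqrt T/(32k^2)$. If a team of $k$ learners has $R_T(G,U)\le PGU\sqrt T+\lambda(G^2+U^2)$ on $[1,T^k]^2$, with $\lambda\ge0$, then*
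$$\lambda\ge\frac1{64k^2}\big(32k^2P\sqrt T\big)^{-(k-1)}.$$
3. *Let $p,r>0$. If for every $T$ some team of $k$ learners has $R_T(G,U)\le\widetilde O(GU\sqrt T+G^r+U^p)$ for all $G,U\ge1$, then $1/p+1/r\le1$.*

One learner already attains every pair of conjugate exponents [1, Theorem 2]. By part 3, no fixed number of runs improves these horizon-independent penalties.

On thinner sets, teams can do far better than grid search.

**Theorem 4.** *Let $\alpha>0$, $N\ge2$, and $S_\alpha=\{(G,(T^N/G)^\alpha):1\le G\le T^N\}$. Put $k_\alpha=N$ if $\alpha=1$ and $k_\alpha=\log N$ otherwise. There are $c,C>0$, depending only on $\alpha$, such that:*

1. *A team of at most $Ck_\alpha$ learners satisfies (6) on $S_\alpha$.*
2. *Every team of $k\le\min\{ck_\alpha,\sqrt T/4\}$ learners has $R_T(G,U)\ge GUT/(16k^2)$ at some pair in $S_\alpha$.*
3. *If $T\ge16$, a grid search that guarantees $R_T(G,U)<GUT/16$ throughout $S_\alpha$ uses more than $N\min(1,\alpha)$ learners.*

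## 5 Discussion

Tuning $\gamma$ in (2) is an optimal way to spend $k$ runs when $G$ and $U$ vary freely. For other sets $S$, the right number of runs is governed by tapered sequences, and can be much smaller than the size of a grid.

Three questions remain. We do not know whether the factor $\log2\tau$ in Theorem 2 is needed for some $S$. Our teams use the horizon, and (6) depends on $G\sqrt T$ rather than on the sum of squared gradient norms. Finally, our adversary reacts to the current outputs, so we make no claim about randomized teams facing oblivious or independent losses.

## A Proof of Lower Bound

*Proof of Theorem 1.* Subsequences of tapered sequences are tapered. It therefore suffices to take $m=k+1$ and find one index with large regret. Our losses depend only on the first coordinate, which we denote by $w$.

Put $Z_j=G_jU_j$, $A=\Gamma/(16k^2)\ge1$ and $n=\lfloor T/(k+1)\rfloor$. Since $T/(k+1)\ge8A$, we have $n\ge4A$. Define
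$$\rho_i=\frac{4kA\max_{j>i}Z_j}{G_{i+1}}\quad(i\le k),\qquad\rho_{k+1}=0.$$
By (4), $G_i\rho_i\le Z_j/(4k)$ whenever $i\le j$. Hence
$$\sum_{i\le j}G_i\rho_i\le Z_j/4\qquad\text{for every }j.\tag{7}$$

All learners start unmarked, and nature starts in stage 1. In each round of stage $j$:

- If some unmarked learner outputs $w\ge\rho_j$, nature plays $\ell(w)=G_{j+1}|w|$, marks one such learner, and moves to stage $j+1$.
- Otherwise, nature plays $\ell(w)=-(4AG_j/n)\min(w,U_j)$.

Once a stage has had $n$ rounds of the second kind, nature stops and plays zero losses from then on. In stage $k+1$ every learner is marked, so nature stops in some stage $j\le k+1$. This takes at most $(k+1)n\le T$ rounds. Every loss played is convex and $G_j$-Lipschitz.

Consider any learner. While unmarked, it gains at most $4AG_i\rho_i$ in stage $i$, and so at most $AZ_j$ in total by (7). If it is marked in stage $i$, it pays at least
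$$G_{i+1}\rho_i=4kA\max_{l>i}Z_l$$
in that round. Afterward it gains at most $\sum_{l>i}4AZ_l$, which is no larger. Thus every learner has total loss at least $-AZ_j$.

The comparator $U_j$ pays $\sum_{i<j}G_{i+1}U_j\le2Z_j$ in rounds of the first kind, because $G_{i+1}\ge2G_i$. It gains $4AZ_j$ in stage $j$ and pays nothing positive elsewhere. The regret is therefore at least $3AZ_j-2Z_j\ge AZ_j$. ∎

## B An Algorithm for Protocol 1

We use one known result: a parameter-free learner on a ball with a known gradient bound. The following is [13, Theorems 1–3], with gradients scaled by $1/H$ and initial wealth of order $D/T^2$.

**Lemma 5 ([13]).** *There is a universal $C_0$ such that, for all $H,D>0$, an algorithm $\mathrm{Base}(H,D)$ outputs points with $\|w_t\|\le D$ and has the following guarantee. If $n\le T$, $\|g_t\|\le H$ for $t\le n$, and $\|u\|\le D$, then*
$$\sum_{t=1}^n\langle g_t,w_t-u\rangle\le\frac{HD}{T^2}+C_0\|u\|\Big(H+\sqrt{\textstyle\sum_{t=1}^n\|g_t\|^2}\Big)\log T.$$

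Call $W=-\sum_t\langle g_t,w_t\rangle$ the *winnings*. Taking $u=0$, and then $u$ of norm $D$ opposite to $\sum_tg_t$, gives
$$W\ge-\frac{HD}{T^2},\qquad\Big\|\sum_tg_t\Big\|\le\frac WD+H+C_0\Big(H+\sqrt{\textstyle\sum_t\|g_t\|^2}\Big)\log T.\tag{8}$$

### B.1 The Team

Let $B=T^3$. Assign to each $(G,U)\in S$ the *grid point* $(x,y)\in\frac16\mathbb Z\times\frac13\mathbb Z$ determined by
$$B^x/\sqrt T<G\le B^x,\qquad B^y/T^2<U\le B^y/T.\tag{9}$$
Its *height* is $z=x+y\ge0$. The fractional parts of $x$ and $y$ split these points into at most 18 classes. Within a class, first coordinates differ by integers, and so do heights.

One learner always outputs $0$; let $g_t^0$ be its subgradient. In addition, each nonempty class $\Sigma$ has a squad of $K$ learners running Algorithm 1.

> **Algorithm 1. One squad.**
>
> **Initialize:** The *scale* $\xi$ is the least first coordinate in $\Sigma$. The *bank level* $a$ is the least height in $\Sigma$, minus 1. Each learner has *debt level* $\delta_i=-\infty$. There is no banker.
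>
> To *raise the scale* to cover $v$ means to replace $\xi$ by the least $\xi'\in\xi+\mathbb Z$ with $B^{\xi'}\ge v$.
>
> **Repeat:**
> 1. If no $(\xi,y)\in\Sigma$ has height above $a$, everyone outputs $0$ until $\|g_t^0\|>B^\xi$. Raise the scale to cover $\|g_t^0\|$ and return to step 1.
> 2. Otherwise, the *target* is the point $(\xi,y)\in\Sigma$ of least height $z>a$. Among learners other than the banker with $\delta_i<z$, pick one with the largest $\delta_i$. Set $e=\max(\delta_i,a+1)$.
> 3. Learner $i$ makes an *attempt*: it runs a fresh $\mathrm{Base}(B^\xi,B^{e-\xi})$ while the others output $0$. After each round, with $g_t$ its subgradient, check the following in order.
>    - *Failure.* If $\max(\|g_t\|,\|g_t^0\|)>B^\xi$, raise the scale from $\xi$ to $\xi'$ to cover this value. Set $\delta_i=e+\xi'-\xi$ and end the attempt.
>    - *Success.* If the winnings of this attempt are at least $3B^e$, learner $i$ replaces the banker. Set $a=e$ and end the attempt.

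The quantities $\xi$, $a$ and $\delta_i$ never decrease. All finite levels differ from the heights in $\Sigma$ by integers, so every attempt has $a+1\le e\le z$. The banker's debt level is at most $a$.

We say that the squad *stalls* if step 2 finds no learner. Appendix C shows that this never happens for a suitable $K$.

### B.2 Regret Analysis

Let $L_i$ be the running sum of $\ell_t(w_t^i)-\ell_t(0)$.

**Lemma 6.** *Outside its attempts, learner $i$ has $L_i\le2B^{\delta_i}$. The banker has $L_i\le-B^a$.*

*Proof.* Initially $L_i=0=2B^{-\infty}$, and $L_i$ changes only during attempts of learner $i$. By convexity, each round adds at most $\langle g_t,w_t^i\rangle$.

After a success, $L_i\le2B^{\delta_i}-3B^e\le-B^e$. For a failure, apply (8) to the rounds before the last one. This gives
$$L_i\le2B^e+B^e/T^2+B^{\xi'}B^{e-\xi}\le2B^{e+\xi'-\xi},$$
since $B^{\xi'-\xi}\ge8$. ∎

**Lemma 7.** *If no squad ever stalls, the team satisfies (6).*

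*Proof.* Fix $(G,U)\in S$, with grid point $(x,y)$ and height $z$, and consider the squad of its class. Fix $G$-Lipschitz losses and $\|w_\star\|\le U$. Write $Q=GU\sqrt T$. By (9),
$$GUT\le B^z,\qquad B^z/T^2\le B^xU\le Q.$$
The scale never exceeds $x$. There are three cases at the end of the game.

*Case 1: $a\ge z$.* The banker has regret at most $-B^a+GUT\le0$.

*Case 2: $\xi<x$.* Every $\|g_t^0\|$ is at most $B^{x-1}$. The learner at the origin has regret at most $TB^{x-1}U\le Q$.

*Case 3: $\xi=x$ and $a<z$.* Since the scale reached $x$, the squad has been making attempts with targets of height at most $z$, and all but the last have succeeded. The last attempt may have no rounds. Let $i$ be its learner. We split the regret of $i$ into four parts.

- Before its last attempt, $L_i\le2B^{z-1}\le2Q$.
- Rounds that began with $\xi<x$ contribute at most $Q+GU$ to $\sum_t(\ell_t(0)-\ell_t(w_\star))$. Indeed, all but the last of them have $\|g_t^0\|\le B^{x-1}$.
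- Each successful attempt at scale $x$ has $e\le z-1$, so its radius satisfies $D\le B^{y-1}\le U/T$. Its winnings are at most $4HD$, where $H=B^x\le G\sqrt T$. By (8), $\|\sum_tg_t\|=O(G\sqrt T\log T)$. Moreover,
$$\ell_t(0)-\ell_t(w_\star)\le GD+\langle g_t,w_t-w_\star\rangle\le2GD-\langle g_t,w_\star\rangle.$$
The attempt therefore contributes $O(Q\log T)$ to $\sum_t(\ell_t(0)-\ell_t(w_\star))$.
- The same bound on $\|\sum_tg_t\|$ holds in the last attempt. There, the regret of learner $i$ is at most $B^e/T^2+U\|\sum_tg_t\|=O(Q\log T)$, because $e\le z$.

Each success raises $a$ by at least 1, and initially $a\ge-1$. So there are at most $z+1=O(\log(GUT)/\log T)$ successes. Adding the four parts proves (6). ∎

## C Counting the Learners

For a failed attempt $J$, let $(x_J,y_J)$ be its target, $z_J$ the height of that target, and $x_J'\ge x_J+1$ the new scale. The intervals $[x_J,x_J']$ occur in increasing order and have disjoint interiors. At a stall, at least $K-1$ learners have debt level at least $a+1$.

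**Lemma 8.** *If a squad stalls, then $K\le2\kappa_T(S)+1$.*

*Proof.* Let $b$ be the value of $a+1$ at the stall. For each of $K-1$ learners with debt level at least $b$, take the failure that first brought its level to at least $b$. Number these failures and their learners in order of time, with targets $(x_j,y_j)$.

Failure $j$ has $e\le x_j+y_j$ and produces a level $e+x_j'-x_j\ge b$. Since $x_j'\le x_{j+1}$,
$$x_{j+1}+y_j\ge b.$$

This failure also has $e\le b$, so just afterward $\delta_j-\xi\le b-x_j$. Every later attempt of learner $j$ has $e=\delta_j\ge b$. No such attempt succeeds, since $a<b$ throughout. Hence learner $j$ does not become the banker afterward, and $\delta_j-\xi$ never increases.

At the start of failure $j+1$, learner $j$ was passed over for a learner of lower level. It must therefore have had $\delta_j\ge x_{j+1}+y_{j+1}$. The scale was then $x_{j+1}$, so
$$x_j+y_{j+1}\le b.$$

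Choose a pair $(G_j,U_j)\in S$ for each target. By (9) and $x_{j+1}\ge x_j+1$,
$$G_{j+2}\ge TG_j,\qquad G_jU_{j+2}\le B^b\le B^{b+1}T^{-5/2}\le G_{j+2}U_j.$$
The pairs with odd index thus form a ladder, and $\lceil(K-1)/2\rceil\le\kappa_T(S)$. ∎

**Lemma 9.** *Let $\tau=\tau_T(S)$ and $c=\lceil12(1+\log(\tau+1))\rceil$. If a squad stalls, then $K\le c(\tau+1)$.*

*Proof.* Suppose $K-1\ge c(\tau+1)$. We walk backward from the stall and select $\tau+1$ failures whose targets give a tapered sequence.

*The state of the walk.* We maintain a moment at which step 2 is executed, a window $[\underline z,\overline z]$ of length $h\ge1$, and two ranks $r\le n$. The lower end $\underline z$ is always at least the bank level at that moment. We start at the stall, with window $[a,a+1]$ and $r=n=c(\tau+1)$.

Give a learner of debt level $\delta$ the *credit* $\min\{1,(\delta-\underline z)_+/h\}$. Sort the credits in decreasing order, and let $\Phi$ be the sum of those ranked $r+1,\dots,n$.

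With the window and ranks held fixed, $\Phi$ is a function of time. It starts at zero and changes only at failures. Each failure $J$ before the current moment has three properties.

1. It raises $\Phi$ by at most $\min\{1,2(x_J'-x_J)/h\}$. This is because it moves one level from $\delta$ to at most $\max(\delta,\underline z)+1+(x_J'-x_J)$.
2. If it raises $\Phi$, then $z_J+x_J'-x_J>\underline z$. This is because the new level exceeds $\underline z$, and $e\le z_J$.
3. If it raises $\Phi$, then at least $r$ learners had level at least $z_J$ when it began. Indeed, at least $r$ learners had strictly more credit than the one chosen. Their levels exceeded $\underline z$, so none was the banker, and step 2 passed over all of them.

*One step.* Decrease $r$ by $c$, and suppose that now $\Phi>5$. Let $\xi$ be the scale at the current moment.

Among earlier failures with $x_J'>\xi-h-1$, the first raises $\Phi$ by at most 1. The intervals of the others lie in $[\xi-h-1,\xi]$, so together they raise it by at most $2(h+1)/h\le4$. Hence some failure with $x_J'\le\xi-h-1$ raises $\Phi$. Select the latest such $J$. By property 2,
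$$\xi-x_J\ge(x_J'-x_J)+h+1\ge1+\overline z-\min(\underline z,z_J).\tag{10}$$

Move the moment back to the start of $J$, which reduces $\Phi$ by at most 6. Replace $\underline z$ by $\min(\underline z,z_J)$. This keeps $\underline z$ at least the bank level and reduces no credit. Finally, if $z_J>\overline z$, perform a *reset*: set $\overline z=z_J$ and $n=r$.

*The walk makes $\tau+1$ steps.* Initially, $r=n$ and the top $n$ credits equal 1. By property 3, the same is true after each reset. In the $s$-th step since the start or the last reset, $\Phi$ is a sum of $cs$ credits. Lowering $r$ or $\underline z$ cannot reduce their mean, and moving the moment reduces it by at most $6/(cs)$. So whenever we must select a failure, the mean is at least
$$1-\frac6c\sum_{s=1}^{\tau+1}\frac1s\ge\frac12.$$
Thus $\Phi\ge c/2>5$, as required.

*The selected targets are tapered.* The window always contains the heights of all failures selected so far. Numbering these failures in order of time, (10) gives
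$$x_{i+1}-x_i\ge1+\max_{j>i}z_j-\min_{j\ge i}z_j.$$
Choose a pair in $S$ for each target. By (9),
$$\frac{G_{i+1}}{G_i}\ge\frac{B^{x_{i+1}-x_i}}{\sqrt T},\qquad B^{z_j}T^{-5/2}<G_jU_j\le B^{z_j}T^{-1}.$$
Since $B=T^3$, these $\tau+1$ pairs satisfy (4) with $\Gamma=T$. This contradicts the definition of $\tau$. ∎

*Proof of Theorem 2.* Take $K=\min\{2\kappa_T(S)+2,\ c(\tau+1)+1\}$. By Lemmas 8 and 9 no squad stalls, so Lemma 7 applies. The team has at most $18K+1$ learners. In each round it uses $g_t^0$ and at most one further subgradient per squad. ∎

## D Proofs for Section 4

*Proof of Theorem 3.* For part 1, suppose first that $\gamma_1\le G/U\le\gamma_k$. Some $\gamma_i$ is within a factor $\sqrt T$ of $G/U$, so $G^2/\gamma_i+\gamma_iU^2\le2GU\sqrt T$. If $G/U>\gamma_k$, the penalty for $\gamma_k$ is at most $G^2/\gamma_k+GU$. If $G/U<\gamma_1$, the penalty for $\gamma_1$ is at most $GU+\gamma_1U^2$. In each case (2) gives (3).

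For part 2, let $\Gamma=32k^2P\sqrt T\le T$. The pairs $(\Gamma^{j-1},\Gamma^{k+1-j})$, for $1\le j\le k+1$, lie in $[1,T^k]^2$. They all have stake $\Gamma^k$, so they are $\Gamma$-tapered. At one of them Theorem 1 gives
$$2P\sqrt T\,\Gamma^k\le P\sqrt T\,\Gamma^k+2\lambda\Gamma^{2k}.$$
Hence $\lambda\ge\Gamma^{1-k}/(64k^2)$.

For part 3, suppose $1/p+1/r=1+\eta$ with $\eta>0$, and put $s=T^{k\max(p,r)/\eta}$. The pairs $(T^{j-1}s^{1/r},\,T^{k+1-j}s^{1/p})$, for $1\le j\le k+1$, are $T$-tapered. Each satisfies
$$G^r+U^p\le2sT^{k\max(p,r)}=2s^{1+\eta}\le2GU.$$
These pairs are polynomial in $T$, so the assumed regret at each is at most $GU\sqrt T\,\mathrm{polylog}(T)$. For large $T$ this contradicts Theorem 1. ∎

*Proof of Theorem 4.* Write $G=T^x$ with $0\le x\le N$. The stake is then $T^z$, where $z=N+(\alpha-1)(N-x)$.

For part 1, we bound $\kappa_T(S_\alpha)$ and apply Theorem 2. Every ladder has $x_{j+1}\ge x_j+1$, so its length is at most $N+1$. This settles $\alpha=1$.

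For $\alpha\ne1$, take a ladder with parameter $Z$. Let $x^*\in\mathbb R$ solve $x^*+\alpha(N-x^*)=\log_TZ$, and put $s_j=x_j-x^*$. Condition (5) gives $s_{j+1}\ge\max(\alpha s_j,s_j/\alpha)$.

Let $\beta=\max(\alpha,1/\alpha)>1$. Consider the nonnegative $s_j$ and the negative $s_j$ separately. In either group, list the absolute values as $v_1<\dots<v_n$, so that $v_{i+1}\ge\beta v_i$. If $n\ge2$, then $v_2\ge1$ and
$$N\ge v_n-v_2\ge\beta^{n-2}-1.$$
Therefore $\kappa_T(S_\alpha)\le4+2\log_\beta(N+1)$.

For part 2, we exhibit $T$-tapered sequences and apply Theorem 1. If $\alpha=1$, take $x=0,1,\dots,\lfloor N\rfloor$. Otherwise let $t_j=N(2\beta)^{1-j}$, and take $x_j=N-t_j$ for all $j\ge1$ with $t_j\ge1$. There are more than $\log N/\log(2\beta)$ such indices, and
$$x_{i+1}-x_i-\Big(\max_{j>i}z_j-\min_{j\ge i}z_j\Big)\ge\begin{cases}\alpha t_i-t_{i+1}=t_{i+1},&\alpha<1,\\ t_i-\alpha t_{i+1}=\alpha t_{i+1},&\alpha>1.\end{cases}$$
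Both values are at least 1, which is (4) with $\Gamma=T$.

For part 3, two pairs are $T$-tapered exactly when $G_2\ge TG_1$ and $U_1\ge TU_2$. Take values of $x$ spaced $\max(1,1/\alpha)$ apart. This gives more than $N\min(1,\alpha)$ pairs, any two of which are $T$-tapered. By Theorem 1 with $k=1$, a single learner has $R_T(G,U)<GUT/16$ at no more than one of them. ∎
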